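# The Minimax Rate for PCA from Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $n$ samples in $\mathbb R^p$ is observed through its own $m$ sparse random projections, which together read about a fraction $\gamma$ of its coordinates. We determine, up to constant factors, the minimax error for estimating the principal subspace and the covariance matrix in operator norm. The rate is an explicit function of $n,p,m,\gamma$, the effective rank and the largest coordinate variance. The upper bound needs only a fourth-moment condition on the data. The lower bound holds for every data-independent linear sketch with the same budget, so sparse-Bernoulli projections are an optimal way to spend that budget. For coherent principal components, the rate has an intermediate phase in which the angular error decays as $n^{-1/4}$, and unbiased covariance estimators can be polynomially suboptimal. A polynomial-time estimator attains the squared-error rate within one logarithmic factor.

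## 1. Introduction

Principal component analysis (PCA) is often needed for data that are too expensive to read or store in full. Very sparse random projections reduce both costs, since each measurement is a signed sum of a few coordinates. The question is how much accuracy must be given up in return.

Pourkamali-Anaraki and Hughes (2014), cited below as PH, studied this question in a Gaussian spiked model. Their Theorems 3 and 4 give the mean of a back-projection covariance estimator and bound its variance. From these they bound the angle between the true and estimated principal components (PCs).

That guarantee has three limitations. The angle bound contains a bias that persists as $n\to\infty$. It becomes vacuous when a coordinate variance is much larger than $\gamma$ times the eigengap. Finally, no lower bound shows whether another estimator or another sketch would do better.

This paper removes all three. Our estimator first finds a subspace that contains the high-variance coordinates and the important directions among the other coordinates. It then estimates the covariance only on that subspace. We prove that no data-independent sketch with the same budget allows a better rate.

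Section 2 reviews earlier work and Section 3 fixes the model. Section 4 summarizes the contributions, Section 5 states the theorems, and Section 6 gives examples. All proofs are in the supplementary material after the references.

## 2. Related Work

For dense, uniformly random projections, Krishnamurthy et al. (2014) avoid bias by multiplying two independent back-projections of each sample. We use their device. Azizyan et al. (2018) debias a single back-projection and obtain the squared spectral error $p^3/(nm^2)$ for unstructured Gaussian covariances, with a lower bound that matches up to logarithms. Our lower bound follows their plan of showing that projection contracts the Kullback–Leibler (KL) divergence. Rotation invariance makes coherence irrelevant in their setting.

For sparse projections, the closest successor to PH is the unbiased estimator of Pourkamali-Anaraki (2016). Proposition 5 below shows that no unbiased estimator attains our rate in general. Pourkamali-Anaraki and Becker (2017) precondition each sample before subsampling it, and Chen et al. (2017) use data-dependent sampling weights. Both methods read every coordinate.

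When each coordinate is observed directly with probability $\gamma$, the worst-case squared error at effective rank $r$ is $r/(\gamma^2n)$ (Lounici, 2014; Abdalla, 2024). Finer PCA guarantees assume incoherence (Cai et al., 2021; Zhu et al., 2022). The need to observe pairs of coordinates together, which drives two of our lower bounds, appears in Lounici (2014) and Gonen et al. (2016). We know of no earlier matching bounds between the dense and the missing-data regimes.

Our estimator borrows several tools. Lemma B(a) is the smoothed estimator of Catoni and Giulini (2017), used here on an ellipsoid. The screening step is related to CountSketch (Charikar et al., 2004) and to diagonal thresholding (Johnstone and Lu, 2009). Confidence is amplified as in Hsu and Sabato (2016) and Devroye et al. (2016).

## 3. Problem Formulation and Notation

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\operatorname{diag}A$ for the diagonal part of $A$.

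**Data.** The samples $x_1,\dots,x_n\in\mathbb R^p$ are i.i.d. with covariance $C$. They are centered, as in Theorem 3 of PH, and satisfy
$$\mathbb E(\alpha^Tx)^4\le L(\alpha^TC\alpha)^2\quad\text{for all }\alpha. \tag{3.1}$$
Gaussian data have $L=3$. The constants $K,c$ and those hidden in $\lesssim,\asymp$ depend only on $L\ge1$ unless stated otherwise.

For known $1\le r\le p$ and $r/p\le\zeta\le1$, let
$$\mathcal C=\{C\succeq0:\ \|C\|\le1,\ \operatorname{tr}C\le r,\ \max_jC_{jj}\le\zeta\}.$$
Let $\mathcal C_d\subset\mathcal C$ consist of the matrices with $\lambda_d(C)-\lambda_{d+1}(C)\ge1/8$. Let $\mathcal S_d\subset\mathcal C_d$ consist of those equal to a positive semidefinite matrix of rank $d$ plus a multiple of $I$.

The class $\mathcal S_d$ is the spiked model of PH, rescaled and with ties among the spikes allowed. In their notation, $\operatorname{tr}C=h(1+1/\mathrm{SNR})$ and $\max_jC_{jj}\le h\mu_{\max}^2+\epsilon^2/p$. Thus $\zeta$ measures coherence.

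**Observations.** We observe $R_i\in\mathbb R^{p\times m}$ and $y_i=R_i^Tx_i$. In the *sparse-Bernoulli sketch*, all entries are independent, equal to $\pm1$ with probability $1/(2s)$ each, and zero otherwise. Put $\gamma=m/s$. We assume $2\le m\le p$, $s\ge1$ and $\gamma p\ge1$.

More generally, an *$(m,\gamma)$-sketch* is any sequence $R_1,\dots,R_n\in\mathbb R^{p\times m}$, jointly independent of the data, such that the number $\nu_i$ of nonzero rows of $R_i$ satisfies $\mathbb E\nu_i^2\le2(\gamma p)^2$. The matrices may be deterministic or dependent on one another. The sparse-Bernoulli sketch qualifies, because its number of nonzero entries is binomial with mean $\gamma p\ge1$.

**The rate.** Define
$$m_*=\min\{m,\gamma p\},\qquad \tau=\frac r{m_*},\qquad b=\frac\zeta\gamma,$$
$$\boxed{\ \Psi_n=\frac{p\tau}{n}\Big(1+\tau+\min\Big\{b,\sqrt{\frac np}\Big\}\Big)+\frac{rb}{\gamma n}\ } \tag{3.2}$$
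We will repeatedly use
$$1\le r\le p\tau,\qquad b\le rb\le r/\gamma\le p\tau,\qquad r/s\le\gamma\tau,\qquad b\le p. \tag{3.3}$$

## 4. Our Contributions

Back-projection acts like added noise of variance $\tau+C_{jj}/\gamma$ in coordinate $j$. If all of $C$ is estimated, the noisiest coordinates interact with all $p$ directions, and this contributes $p\tau b/n$ to the squared error. By discarding most directions beforehand, we can replace this contribution by $\tau\sqrt{p/n}+rb/(\gamma n)$. The minimum in (3.2) records the better of the two choices.

We prove the following.

- The squared error $\Psi_n$ is attainable with exponentially high probability and no logarithmic loss. No spiked structure or smoothness of the PCs is needed.
- No $(m,\gamma)$-sketch and no estimator can improve on $\min\{1,\Psi_n\}$, even for Gaussian data.
- A polynomial-time version attains $\Psi_n\log p$.
- Unbiased estimators and the estimator of PH both provably fall short of this rate.

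## 5. Main Results

### 5.1. Accuracy of the Estimator

Let $V,\widehat V\in\mathbb R^{p\times d}$ hold leading orthonormal eigenvectors of $C$ and $\widehat C$. Let $\Theta(\widehat V,V)$ be their matrix of canonical angles.

**Theorem 1.** *For the sparse-Bernoulli sketch there is an estimator $\widehat C$ such that, for every $C\in\mathcal C$, every distribution satisfying (3.1), and all $n\ge1$ and $w\ge1$,*
$$\mathbb P\big(\|\widehat C-C\|^2>Kw\Psi_n\big)\le e^{-w}.$$
*Consequently, for every $d$ with a positive eigengap,*
$$\mathbb E\|\sin\Theta(\widehat V,V)\|^2\lesssim\frac{\Psi_n}{(\lambda_d(C)-\lambda_{d+1}(C))^2}.$$

The bias term $\|\mathbf E\|_2$ of PH can be of order $b$, and their angle bound requires it to be smaller than the eigengap. Theorem 1 allows any $b$, and its bound tends to zero as $n$ grows.

The estimator in Theorem 1 solves optimization problems that we do not know how to solve efficiently. They can be avoided at a logarithmic cost.

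**Theorem 2.** *Under the same assumptions, there is an estimator with $\|\widehat C-C\|^2\lesssim\Psi_n\log p$ with probability at least $0.9$. It uses $O(n(\gamma p)^2+p^3)$ arithmetic operations in expectation, counting a symmetric eigendecomposition as $O(p^3)$.*

### 5.2. Optimality Among All Sketches

**Theorem 3.** *Let $1\le d\le\min\{r,p/4\}$ and let the data be Gaussian. For every $(m,\gamma)$-sketch and all estimators $\widehat V,\widehat C$,*
$$\sup_{C\in\mathcal C_d}\mathbb E\|\sin\Theta(\widehat V,V)\|^2\gtrsim\min\{1,\Psi_n\},\qquad \sup_{C\in\mathcal C_d}\mathbb E\|\widehat C-C\|^2\gtrsim\min\{1,\Psi_n\}.$$
*Over the spiked class $\mathcal S_d$, both bounds hold with the last term of (3.2) omitted. In addition, the worst-case subspace risk over $\mathcal S_d$ is at least $1/16$ when $n\le\zeta/(16\gamma^2)$.*

### 5.3. Memory, Data Access and PC Accuracy Tradeoffs

**Corollary 4.** *Under the assumptions of Theorem 3, the following hold both for the sparse-Bernoulli sketch and for the best $(m,\gamma)$-sketch.*

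1. *The minimax subspace risk over $\mathcal C_d$ is of order $\min\{1,\Psi_n\}$.*
2. *The same is true over $\mathcal S_d$ if $s\le\sqrt{mp/\zeta}$ or $b\le1+\tau+\sqrt{n/p}$.*
3. *For bounded $r$ and every $s$, the number of samples needed to reach a fixed, sufficiently small subspace risk over $\mathcal S_d$ is*
$$n\asymp\frac p{m_*}+\frac\zeta{\gamma^2}.$$

Part 2 includes the standard choice $s=\sqrt p$ of Li et al. (2006), at every coherence. In part 3 the constants depend on $r$ and the target risk. The first term asks for about $p$ informative measurements in total. The second asks that large coordinates be read together often enough.

The next result separates Theorem 1 from the earlier estimators.

**Proposition 5.** *Consider Gaussian data and the sparse-Bernoulli sketch.*

*(a) Let $d\le\min\{r,p/4\}$. If $\widehat C$ is unbiased on $\mathcal S_d$, then $\sup_{\mathcal S_d}\mathbb E\|\widehat C-C\|^2\gtrsim p\tau b/n$.*

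*(b) Fix $m$ and $\sigma_1,\epsilon>0$. Let $s=p$ and $C=\sigma_1^2vv^T+(\epsilon^2/p)I$, where $|v|=1$ and $\max_jv_j^2=O(1/p)$. If $n,p\to\infty$ with $n=o(p\log p)$, then the leading eigenvector $\widehat v$ of the PH estimator satisfies $\widehat v^Tv\to0$ in probability.*

## 6. Examples

The following examples are consequences of the theorems. We report no experiments.

**Coherent PCs.** Fix $m$ and $r$, and take $\zeta=1$ and $s=\sqrt p$. The minimax squared error in the spiked model is of order
$$1\quad(n\le p),\qquad \sqrt{p/n}\quad(p\le n\le p^2),\qquad p^{3/2}/n\quad(n\ge p^2).$$
Thus $O(p)$ samples give constant accuracy, whereas every unbiased covariance estimator needs order $p^{3/2}$. In the middle range the angle decays as $n^{-1/4}$.

**Smooth PCs.** Fix $m$ and $r$, and take $\zeta=O(1/p)$ and $s=p$. Then $\Psi_n\asymp p/n$, so reading $O(p)$ entries of the entire data set suffices. PH anticipated this scaling from their analysis at $n=\infty$. Proposition 5(b) shows that their estimator does not achieve it here, while Theorem 1 shows that it is achievable.

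**Dense projections.** For $s=1$ we get $\Psi_n\asymp\frac{pr}{nm}(1+\frac rm)$. At $r=p$ this is the rate of Azizyan et al. (2018), without logarithms.

## 7. Conclusions

Formula (3.2) gives the optimal tradeoff between the measurements kept, the coordinates read and the accuracy of PCA, and sparse-Bernoulli projections attain it.

We have not treated $m=1$, adaptive sketches, or the sharp dependence on a small eigengap. We do not know whether the logarithm in Theorem 2 can be removed. For exactly spiked covariances, the full rate outside Corollary 4(2) and the gain from vanishing noise are not determined here.

# Supplementary Material

## S1. Three Lemmas

For one sample, let $g_1,\dots,g_m$ be the columns of $\sqrt sR$, and put $m'=\lfloor m/2\rfloor\ge m/3$. The two vectors
$$a=\frac1{m'}\sum_{l\le m'}g_lg_l^Tx,\qquad a'=\frac1{m'}\sum_{m'<l\le2m'}g_lg_l^Tx$$
can be computed from $(R,y)$. Define
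$$M(C)=C+\tau I+\gamma^{-1}\operatorname{diag}C.$$
For $C\in\mathcal C$ we have $\operatorname{tr}M(C)\le3p\tau$ and $\|M(C)\|\le1+\tau+b$.

**Lemma A (moments).** *We have $\mathbb E\,aa'^T=C$. With $M=M(C)$,*
$$\mathbb E(\alpha^Ta)^2(\beta^Ta')^2\le9L(\alpha^TM\alpha)(\beta^TM\beta)\quad\text{for all }\alpha,\beta. \tag{S1}$$

*Proof.* Given $x$, the vectors $a,a'$ are independent with mean $x$. The entries of $g_l$ have variance $1$ and fourth moment $s$, so
$$\operatorname{Var}\big((\alpha^Tg_l)(x^Tg_l)\mid x\big)=|\alpha|^2|x|^2+(\alpha^Tx)^2+(s-3)\sum_j\alpha_j^2x_j^2.$$
Therefore
$$\mathbb E[(\alpha^Ta)^2\mid x]\le q_\alpha(x):=2(\alpha^Tx)^2+\frac3m\Big(|\alpha|^2|x|^2+s\sum_j\alpha_j^2x_j^2\Big),$$
and $\mathbb Eq_\alpha\le3\alpha^TM\alpha$. Since $q_\alpha$ is a sum of squares of linear forms, Minkowski's inequality and (3.1) give $(\mathbb Eq_\alpha^2)^{1/2}\le\sqrt L\,\mathbb Eq_\alpha$. Now apply Cauchy–Schwarz to $\mathbb Eq_\alpha q_\beta$. ∎

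**Lemma B (quadratic forms).** *Let $(a_i,a_i')$, $i\le n$, be i.i.d. pairs with $S=\mathbb E\,aa'^T$ symmetric, satisfying (S1) for some $M\succeq0$. Let $t>0$ and $T\ge\max\{t,\operatorname{tr}M\}$. Put $K_1=36L+7$ and $\ell=\log(400p)$. From the data, $t$ and $T$ alone, one can construct a function $f$ and a symmetric matrix $\widehat S$ such that each of the following holds with probability at least $0.99$.*

*(a) $|f(\alpha)-\alpha^TS\alpha|\le K_1\sqrt{T/(tn)}$ for all $\alpha$ with $\alpha^T(M+tI)\alpha\le1$.*

*(b) $\pm(\widehat S-S)\preceq K_1\sqrt{T\ell/(tn)}\,(M+tI)$.*

*Proof.* Write $k=T/t\ge1$.

(a) Let $\lambda=\sqrt{k/n}$ and let $\psi$ be clipping to $[-1,1]$, so that $e^{\psi(z)}\le1+z+z^2$. Let $\rho_\alpha=N((\alpha,\alpha),T^{-1}I_{2p})$, and set
$$f(\alpha)=\frac1{n\lambda}\sum_i\int\psi\big(\lambda(u^Ta_i)(v^Ta_i')\big)\,d\rho_\alpha(u,v).$$
By (S1), the variable
$$Z(u,v)=\sum_i\psi\big(\lambda(u^Ta_i)(v^Ta_i')\big)-n\lambda u^TSv-9Ln\lambda^2(u^TMu)(v^TMv)$$
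satisfies $\mathbb Ee^{Z(u,v)}\le1$. Hence $\int e^Zd\rho_0\le200$ with probability at least $0.995$. On this event, the variational inequality for relative entropy gives, for all $\alpha$ at once,
$$\int Z\,d\rho_\alpha\le\mathrm{KL}(\rho_\alpha\|\rho_0)+\log200=T|\alpha|^2+\log200.$$
On the ellipsoid, $T|\alpha|^2\le k$ and $\int u^TMu\,d\rho_\alpha=\alpha^TM\alpha+\operatorname{tr}M/T\le2$. It follows that
$$f(\alpha)-\alpha^TS\alpha\le36L\lambda+\frac{k+\log200}{n\lambda}\le K_1\lambda.$$
Since $\psi$ is odd, replacing $a$ by $-a$ gives the other side.

(b) Now let $\lambda=\sqrt{k\ell/n}$ and $X_i=(a_ia_i'^T+a_i'a_i^T)/2$, and set
$$\widehat S=\frac1n\sum_iX_i\mathbf 1\{|a_i||a_i'|\le T/\lambda\}.$$
By convexity, $\mathbb E(\alpha^TX_i\beta)^2$ obeys the bound in (S1). Summing (S1) over coordinates gives $\mathbb E|a|^2|a'|^2\le9LT^2$, so a term is dropped with probability at most $9L\lambda^2$. With $G=(M+tI)^{-1/2}$, Cauchy–Schwarz then gives $\|G(\mathbb E\widehat S-S)G\|\le9L\lambda$.

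The matrices $Y_i=GX_iG\,\mathbf 1\{|a_i||a_i'|\le T/\lambda\}$ satisfy $\|Y_i\|\le k/\lambda$ and $\|\mathbb EY_i^2\|\le9L\operatorname{tr}(GMG)\le9Lk$. The matrix Bernstein inequality (Tropp, 2012) says that a sum of independent centered symmetric $p\times p$ matrices, each of norm at most $B$ and with total variance of norm at most $\sigma^2$, has norm above $z$ with probability at most $2p\exp(-z^2/(2\sigma^2+2Bz/3))$. Thus, with probability at least $0.99$,
$$\|G(\widehat S-\mathbb E\widehat S)G\|\le(\sqrt{18L}+4/3)\lambda.$$
Adding the bias proves (b). ∎

**Lemma C (screening).** *Let $H=\{j:C_{jj}>128L\gamma\tau\}$ and $N=n\min\{\gamma,1\}$. One can compute a set $\widehat H$ such that each $j\in H$ is omitted, and each $j$ with $C_{jj}\le\gamma\tau$ is included, with probability at most $e^{-cN}$.*

*Proof.* Row $j$ of $R$ is nonzero with probability $q=1-(1-1/s)^m\ge(1-e^{-1})\min\{\gamma,1\}$. When it is nonzero, take the measurement $Y$ from the first column with a nonzero entry in that row. The sample *votes* for $j$ if $Y^2>64L\gamma\tau$.

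Conditionally on the choice of column, $Y=\pm x_j+Y'$, where the sign is uniform and independent of $(x,Y')$. Also $\mathbb EY^2\le C_{jj}+r/s\le C_{jj}+\gamma\tau$. If $C_{jj}\le\gamma\tau$, Markov's inequality bounds the probability of a vote by $q/(32L)$.

At least one of the two signs gives $|Y|\ge|x_j|$. By Paley–Zygmund, $\mathbb P(x_j^2\ge C_{jj}/2)\ge1/(4L)$. So for $j\in H$ the probability of a vote is at least $q/(8L)$.

Put $j$ in $\widehat H$ when it receives at least $nq/(16L)$ votes. The binomial Chernoff bounds give the claim. ∎

## S2. Proof of Theorem 1

We first construct an estimator with values in $\{0\preceq A\preceq I\}$ whose squared error is $O(\Psi_n)$ with probability at least $0.9$.

If $\Psi_n>c_0$, where $c_0\le1$ is a small constant, output $0$. Otherwise $n\ge1/c_0$, because $\Psi_n\ge1/n$. Since $n\Psi_n$ is nondecreasing in $n$, splitting the data in three changes only constants. We may therefore assume that we have three independent batches of size $n$.

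If $b\le\sqrt{n/p}$, set $P=I$ and go to Step 3. Otherwise Steps 1 and 2 choose an orthogonal projector $P$.

**Step 1: screening.** Compute $\widehat H$ from the first batch, and let $\omega=\sum_{j\in H\setminus\widehat H}C_{jj}$. At most $r/(\gamma\tau)$ coordinates have $C_{jj}>\gamma\tau$. Lemma C, the bound $e^{-cN}\lesssim1/N$ and Markov's inequality show that, with probability at least $0.98$,
$$\omega\lesssim\frac rN\le\frac{p\tau}n,\qquad|\widehat H|\lesssim\frac r{\gamma\tau}+\frac pN. \tag{S2}$$

**Step 2: discarding directions of small variance.** Set
$$t=\tau\max\{1,48K_1^2p/n\},\qquad\delta=K_1\sqrt{3p\tau/(tn)}\le\tfrac14,\qquad\eta=\delta t.$$
Then $t\le3p\tau$ if $c_0$ is small enough, and
$$\eta\asymp\tau\sqrt{p/n}+p\tau/n\lesssim\Psi_n, \tag{S3}$$
where the last inequality uses $b>\sqrt{n/p}$.

Build $f$ from the second batch by Lemma B(a), with this $t$ and $T=3p\tau$. Choose any $\Gamma\in\mathcal C$ such that
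$$|f(\alpha)-\alpha^T\Gamma\alpha|\le\delta\quad\text{whenever }\alpha^T(M(\Gamma)+tI)\alpha\le1.$$
If none exists, take $\Gamma=0$. Here and below, selections from compact sets are taken measurably.

With probability at least $0.99$, $C$ itself satisfies this condition. Assume that it does. Any $\alpha$ with $\alpha^T(M(C)+M(\Gamma)+tI)\alpha=1$ lies in both ellipsoids. By homogeneity,
$$C-\Gamma\preceq2\delta\,(M(C)+M(\Gamma)+tI).$$
Since $\delta\le1/4$ and $\tau\le t$, rearranging gives
$$C\preceq3\Gamma+4\delta\big(3tI+\gamma^{-1}\operatorname{diag}(C+\Gamma)\big). \tag{S4}$$

Let $J=\widehat H\cup\{j:\Gamma_{jj}>\gamma\tau\}$. Take the eigenvectors of the block $\Gamma_{J^cJ^c}$ with eigenvalue at most $\eta$, padded with zeros. Let $Q$ project onto their span, and put $P=I-Q$. Since $\operatorname{tr}\Gamma\le r$, (S2) gives
$$\operatorname{rank}P\lesssim\frac r{\gamma\tau}+\frac pN+\frac r\eta. \tag{S5}$$

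We claim that $\|QCQ\|\lesssim\eta$. Let $\alpha$ be a unit vector in the range of $Q$, so that $\alpha^T\Gamma\alpha\le\eta$. Write $\alpha=\alpha_0+\alpha_1$, where $\alpha_1$ is the restriction of $\alpha$ to $H\setminus J$.

On $H\setminus J$ we have $\Gamma_{jj}\le\gamma\tau\le C_{jj}$. Bounding the norm of each block by its trace gives $\alpha_1^TC\alpha_1\le\omega$ and $\alpha_1^T\Gamma\alpha_1\le\omega$. Hence $\alpha_0^T\Gamma\alpha_0\le2\eta+2\omega$.

On the support of $\alpha_0$ we have $(C_{jj}+\Gamma_{jj})/\gamma\le(128L+1)\tau$. So (S4) yields $\alpha_0^TC\alpha_0\lesssim\eta+\omega$. By (S2) and (S3), $\omega\lesssim\eta$. Therefore $\alpha^TC\alpha\le2\alpha_0^TC\alpha_0+2\omega\lesssim\eta$, as claimed.

Finally, $C-PCP=QC+PCQ$ and $\|CQ\|^2\le\|C\|\,\|QCQ\|$. Thus
$$\|C-PCP\|^2\lesssim\eta\lesssim\Psi_n. \tag{S6}$$

**Step 3: estimation on the range of $P$.** Put
$$t'=1+\tau+b,\qquad T'=r+r/\gamma+\tau(1+\operatorname{rank}P).$$
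Then $t'\le T'\le4p\tau$. Conditionally on $P$, apply Lemma B(a) to the pairs $(Pa_i,Pa_i')$ of the third batch, with $S=PCP$, $M=PM(C)P$ and parameters $t',T'$. Call the resulting function $f'$. Since $\|M\|\le t'$, the ellipsoid contains the ball of radius $(2t')^{-1/2}$.

Let $\widehat C$ minimize, over $0\preceq A\preceq I$, the supremum of $|f'(\alpha)-\alpha^TA\alpha|$ on this ball. The matrix $PCP$ is a candidate. So with probability at least $0.99$,
$$\|\widehat C-PCP\|^2\le16K_1^2\,\frac{T't'}n\lesssim\frac{p\tau(1+\tau)}n+\frac{T'b}n. \tag{S7}$$

If $b\le\sqrt{n/p}$, then $T'b/n\le4p\tau b/n\lesssim\Psi_n$, as required. Otherwise, (S5) gives
$$\frac{T'b}n\lesssim\frac{(r+\tau)b}n+\frac{rb}{\gamma n}+\frac{p\tau}n\cdot\frac bN+\frac{\tau rb}{\eta n}.$$
Each of these four terms is $O(\Psi_n)$.

- The first is at most $2p\tau/n$, by (3.3).
- The second is part of $\Psi_n$.
- For the third, we have $b\le N$. Indeed, $b\le rb\le\gamma n\Psi_n\le N$ if $\gamma\le1$, and $b\le1$ if $\gamma>1$.
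- The fourth is at most $p\tau^2/(\eta n)\lesssim\eta$, by (3.3) and (S3).

Combining this with (S6), we obtain a constant $K_2\ge1$ such that, for every sample size, $\|\widehat C-C\|^2\le K_2\Psi_n$ with probability at least $0.9$.

**Step 4: all confidence levels.** For each $k\le n$, apply this estimator to $k$ disjoint blocks of size $\lfloor n/k\rfloor$. Put $\varepsilon_k^2=2K_2k\Psi_n\ge K_2\Psi_{\lfloor n/k\rfloor}$. Let $\widehat C_k$ be a block estimate that lies within $2\varepsilon_k$ of more than half of the $k$ block estimates, or $0$ if there is none.

By Hoeffding's inequality, with probability at least $1-e^{-0.32k}$, more than half of the block estimates lie within $\varepsilon_k$ of $C$. In that case $\|\widehat C_k-C\|\le3\varepsilon_k$.

Output $\widehat C_k$ for the smallest $k$ such that $\|\widehat C_k-\widehat C_j\|\le6\varepsilon_j$ for all $j\in[k,n]$. If $\|\widehat C_j-C\|\le3\varepsilon_j$ for all $j\ge k$, the selected index is at most $k$ and the error is at most $9\varepsilon_k$. Hence the error exceeds $9\varepsilon_k$ with probability at most $4e^{-0.32k}$. This also holds for $k>n$, since then $\varepsilon_k\ge1$. The tail bound follows.

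The Davis–Kahan theorem and Weyl's inequality give
$$\|\sin\Theta(\widehat V,V)\|\le\frac{2\|\widehat C-C\|}{\lambda_d(C)-\lambda_{d+1}(C)}.$$
Integrating the tail bound completes the proof. ∎

## S3. Proof of Theorem 2

We may assume $\ell\Psi_n\le c_0$, and we again use three batches. Then $N\ge n/(p\tau)\ge\ell/c_0$. By Lemma C and a union bound, with probability at least $0.99$,
$$H\subset\widehat H\subset\{j:C_{jj}>\gamma\tau\}.$$

Replace $n$ by $n/\ell$ in the definitions of $t,\delta,\eta$ and in the rule that decides whether $P=I$. In Step 2, use the matrix $\widehat S$ of Lemma B(b). With $K_3=128L+2$, on the block indexed by $\widehat H^c$ we have
$$\tfrac34C-K_3\eta I\preceq\widehat S\preceq\tfrac54C+K_3\eta I.$$
Let $Q$ project onto the eigenvectors of this block of $\widehat S$ with eigenvalue at most $2K_3\eta$, and put $P=I-Q$. Then $\|QCQ\|\le4K_3\eta$. Each remaining unit eigenvector $v$ of the block has $v^TCv\ge\eta$. Hence $\operatorname{rank}P\le r/(\gamma\tau)+r/\eta$.

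In Step 3, output the matrix given by Lemma B(b). It satisfies (S7) with $n/\ell$ in place of $n$. The same calculation, now without the term $p/N$, bounds the squared error by a constant times $\Psi_{n/\ell}\le\ell\Psi_n$.

It remains to count operations. If $R_i$ has $e_i$ nonzero entries, then its votes, the product $a_ia_i'^T$ and the squared norms $a_i^TPa_i$ and $a_i'^TPa_i'$ cost $O(1+e_i^2)$. We have $\mathbb Ee_i^2\le2(\gamma p)^2$. The eigendecomposition, and the multiplication by $P$ after summing, cost $O(p^3)$. ∎

## S4. Proof of Theorem 3

**Symmetrization.** Let $U$ be an independent, uniformly random signed permutation matrix, revealed to the estimator. We have $(UR_i)^Tx_i=R_i^T(U^Tx_i)$, and the classes and losses are invariant under conjugation by $U$. So an estimator for $(R_i)$ yields one for $(UR_i)$ with no larger worst-case risk. We may therefore assume that the law of each $R_i$ is invariant under signed permutations of its rows.

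The sketch is independent of the data. Hence the KL divergence between two experiments is the sum over samples of the expected conditional divergences.

Fix one sample, and say that coordinate $j$ is *read* if row $j$ of $R$ is nonzero. Let $\Pi$ project onto the column span of $R$, and put $D=\operatorname{tr}\Pi\le\min\{m,\nu\}$. For $j\ne j'$,
$$\mathbb ED^2\le2m_*^2,\qquad\mathbb E\nu D\le2\gamma pm_*,\qquad\mathbb P(j,j'\text{ both read})=\frac{\mathbb E\nu(\nu-1)}{p(p-1)}\le2\gamma^2. \tag{S8}$$

We use two standard facts. First, if $A,A'\succeq\sigma^2I$, then
$$\mathrm{KL}\big(N(0,A)\,\|\,N(0,A')\big)\le\|A-A'\|_F^2/(2\sigma^4). \tag{S9}$$
This holds because the symmetrized divergence equals $\frac12\operatorname{tr}(A^{-1}(A-A')A'^{-1}(A-A'))$. Second, there are absolute constants $c_1,c_2>0$ such that, among $F\ge2$ laws with pairwise divergences at most $c_1\log F$, every test has worst-case error probability at least $c_2$ (Tsybakov, 2009, Theorems 2.2 and 2.5).

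**The hypotheses.** Let $k_0=\lceil1/(4\zeta)\rceil\le5/(4\zeta)$. Then $dk_0\le d/(4\zeta)+d\le p/2$. Choose disjoint sets $A_1,\dots,A_d$ of size $k_0$, and let $u_i=k_0^{-1/2}\mathbf 1_{A_i}$. Choose a further disjoint set $B$ of size $k\ge1/(4\zeta)$. For $z\in\{\pm k^{-1/2}\}^B$ and $0<\theta\le1$, set
$$v_z=\sqrt{1-\theta}\,u_1+\sqrt\theta\,z,\qquad P_z=v_zv_z^T+\sum_{i=2}^du_iu_i^T,\qquad C_z=\tfrac18P_z+W.$$
The matrix $P_z/8$ has trace at most $r/8$ and diagonal entries at most $\zeta/2$. In each family below, $W$ is chosen so that $P_z$ is the leading rank-$d$ projector of $C_z$, with eigengap $1/8$.

For $k\ge2$, take a maximal set of these $z$ with pairwise $|z^Tz'|\le1/2$. By Hoeffding's inequality its size $F$ is at least $\max\{2,e^{k/8}/2\}$, so $\log F\ge k/16$. Distinct members satisfy $|v_z^Tv_{z'}|\le1-\theta/2$, and hence
$$64\|C_z-C_{z'}\|^2=\|P_z-P_{z'}\|^2\ge\theta/2.$$
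Both risks are therefore $\gtrsim\theta$ whenever the pairwise divergences are at most $c_1k/16$.

**Family I: the first term of $\Psi_n$.** Take $k=\lceil p/2\rceil$ and $W=\sigma^2I$ with $\sigma^2=r/(2p)\le\zeta/2$. Then $C_z\in\mathcal S_d$.

Given $R$, observing $y$ is equivalent to observing $\Pi x$. Revealing the Gaussian scores of the $d$ spikes can only increase the conditional divergence $\mathrm{KL}_R$, so
$$\mathrm{KL}_R\le|\Pi(v_z-v_{z'})|^2/(16\sigma^2). \tag{S10}$$
Applying (S9) on the range of $\Pi$ gives a second bound,
$$\mathrm{KL}_R\lesssim\sigma^{-4}\Big[\theta|\Pi u_1|^2\big(|\Pi z|^2+|\Pi z'|^2\big)+\theta^2\big(|\Pi z|^4+|\Pi z'|^4\big)\Big]. \tag{S11}$$

Let $\mathcal E$ be the event that some coordinate of $A_1$ is read. Off $\mathcal E$ we have $\Pi u_1=0$.

Averaging over row signs replaces $|\Pi z|^2$ by $\operatorname{tr}\Pi_{BB}/k\le2D/p$. It replaces $|\Pi z|^4$ by at most $3(2D/p)^2$, because $\mathbb E(\epsilon^TA\epsilon)^2\le3(\operatorname{tr}A)^2$ for $A\succeq0$ and independent signs $\epsilon$. The signs on $A_1$ and $B$ are independent and do not affect $\mathcal E$. Averaging also over permutations gives $\mathbb E[|\Pi u_1|^2\mid\nu,D]=D/p$ and $\mathbb P(\mathcal E\mid\nu,D)\le k_0\nu/p$. With (S8), we obtain
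$$\mathbb E|\Pi z|^2\lesssim\frac{m_*}p,\qquad \mathbb E|\Pi z|^4+\mathbb E|\Pi u_1|^2|\Pi z|^2\lesssim\frac{m_*^2}{p^2},\qquad\mathbb E\mathbf 1_{\mathcal E}|\Pi z|^2\lesssim\frac{m_*}{pb}.$$

Note that $m_*/(p\sigma^2)=2/\tau$. We may use (S10) everywhere, or (S11) everywhere, or (S10) on $\mathcal E$ and (S11) off it. These three choices give
$$\mathbb E\,\mathrm{KL}_R\lesssim\min\Big\{\frac\theta\tau,\ \frac\theta{\tau^2},\ \frac\theta{\tau b}+\frac{\theta^2}{\tau^2}\Big\}.$$
For a small constant $c$, the total divergence is thus at most $c_1k/16$ when
$$\theta=c\min\Big\{1,\ \frac{p\tau}n\max\big\{1,\ \tau,\ \min\{b,\sqrt{n/p}\}\big\}\Big\}.$$
This proves the first term of the lower bound, already over $\mathcal S_d$.

**Family II: the last term of $\Psi_n$.** Take $k=\max\{2,\lfloor r/(2\zeta)\rfloor\}$, which lies in $[r/(4\zeta),p/2]$. Let $W$ equal $(\zeta/4)I$ on $A_1\cup\dots\cup A_d\cup B$ and zero elsewhere. Then $\operatorname{tr}W\le5r/16+r/2$, so $C_z\in\mathcal C_d$.

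Reveal the values of all coordinates that are read. The difference $C_z-C_{z'}$ has zero diagonal and squared Frobenius norm $O(\theta)$. By (S8), each off-diagonal entry belongs to the revealed block with probability at most $2\gamma^2$. Applying (S9) on the support of $W$ gives $\mathbb E\,\mathrm{KL}_R\lesssim\theta\gamma^2/\zeta^2=\theta/b^2$.

We may therefore take $\theta=c\min\{1,kb^2/n\}$. Since $kb^2\ge rb/(4\gamma)$, this proves the last term.

**Family III: the additional bound over $\mathcal S_d$.** Take $W=\sigma^2I$, $k=k_0$ and $\theta=1/2$, and let $z$ be uniform on the whole cube. Flipping $z_j$ changes only the entries $(j,j')$ and $(j',j)$ of $C_z$ with $j'\in(A_1\cup B)\setminus\{j\}$. The two conditional laws of the observations thus agree unless some sample reads such a pair. By (S8), that event has probability at most $4nk_0\gamma^2$, which is at most $1/2$ when $n\le\zeta/(16\gamma^2)$.

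Hence any estimate of the sign of $z_j$ is wrong with probability at least $1/4$. Apply this to the signs of $\widehat V\widehat V^Tu_1$ on $B$. Since $(P_zu_1)_B=z/2$, the loss $\|\widehat V\widehat V^T-P_z\|^2$ is at least the number of wrong signs divided by $4k_0$. The risk is therefore at least $1/16$. ∎

## S5. Proof of Corollary 4

Part 1 combines Theorems 1 and 3.

For part 2, it suffices to show that the first term of (3.2) dominates the last. If $s\le\sqrt{mp/\zeta}$, then $b/\gamma\le p/m$, so $rb/\gamma\le p\tau$. If $b\le1+\tau+\sqrt{n/p}$, use $r/\gamma\le p\tau$.

For part 3, bounded $r$ gives $\tau\asymp1/m_*$ and
$$\Psi_n\lesssim\frac p{nm_*}+\sqrt{\frac p{nm_*}}+\frac\zeta{\gamma^2n}.$$
This proves sufficiency. The two statements about $\mathcal S_d$ in Theorem 3 prove necessity. ∎

## S6. Proof of Proposition 5

(a) In Family I, replace $v_z$ by $u_1+\xi$ with $\xi\in\mathbb R^B$. For $\xi$ near zero, the resulting covariance $C(\xi)$ belongs to $\mathcal S_d$, and $(C(\xi)u_1)_B=\xi/8$.

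Consider the conditional Fisher information at $\xi=0$. The argument for (S10) bounds it by $\Pi_{BB}/(8\sigma^2)$. It vanishes off $\mathcal E$, because there $\Pi C(\xi)\Pi$ has no term linear in $\xi$. By (S8), the information matrix $\mathcal I$ of one sample satisfies
$$\operatorname{tr}\mathcal I\le\frac{\mathbb E\mathbf 1_{\mathcal E}D}{8\sigma^2}\le\frac{k_0\,\mathbb E\nu D}{8p\sigma^2}\lesssim\frac p{\tau b}.$$

Apply the Cramér–Rao bound to each coordinate of $(\widehat Cu_1)_B$. Here that bound is the limit of the Chapman–Robbins inequality, so it requires no regularity of $\widehat C$. At $\xi=0$ we get
$$\mathbb E\|\widehat C-C\|^2\ge\sum_{j\in B}\frac1{64n\mathcal I_{jj}}\ge\frac{k^2}{64n\operatorname{tr}\mathcal I}\gtrsim\frac{p\tau b}n.$$

(b) In this part, constants may depend on the fixed parameters. The PH estimator is the positive semidefinite matrix
$$\widehat C_n=\frac{p^2}{m(m+1)n}\sum_iR_iy_iy_i^TR_i^T.$$
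Theorem 3 of PH, with kurtosis $p-3$, gives
$$\mathbb E\widehat C_n=C+\frac{(\operatorname{tr}C)I+(p-3)\operatorname{diag}C}{m+1}.$$
This matrix has bounded norm, so $v^T\widehat C_nv=O_{\mathbb P}(1)$.

Each $R_i$ is nonzero with probability at least $1-e^{-m}$, and then $\|R_iR_i^T\|\ge1$. Given such an $R_i$, the Gaussian vector $R_iy_i$ has variance at least $\epsilon^2/p$ in some direction. By independence, $\max_i|R_iy_i|^2\gtrsim(\log n)/p$ with probability tending to one. On that event $\lambda_1(\widehat C_n)\gtrsim p(\log n)/n$, which tends to infinity. Finally,
$$(\widehat v^Tv)^2\le\frac{v^T\widehat C_nv}{\lambda_1(\widehat C_n)}\longrightarrow0$$
in probability. ∎
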